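\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\dist}{dist}

\newenvironment{proof}{\noindent\textbf{Proof\ }}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{Convergence and Exact Recovery in Data-Driven Time-Frequency Analysis of Multicomponent Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the iteration by which Hou and Shi extract instantaneous frequencies from a signal $\sum_k a_k\cos\theta_k$. They proved that one step has error $O(\e)$, where $\e$ is the scale separation factor, if the current frequency is roughly correct at all times. We show that this estimate cannot be iterated: the exact phase may be exponentially unstable even for two pure tones. We then give a stabilized iteration which converges, for nonperiodic signals with any number of components, from a guess that is roughly correct at a single time. The error of the limit is bounded by a constant times the noise level plus the distance of the envelopes and frequencies from the band-limited spaces that define the dictionary. Thus the error is $O(\e^m)$ for modulations of smoothness $m$, exponentially small for analytic modulations, and zero for well-separated sums of dictionary elements. The order $\e^m$ and the admissible bandwidth of the dictionary are both sharp.
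\end{abstract}

\section{Introduction}

Many measured signals are sums of a few oscillations whose amplitudes and frequencies drift in time. The Empirical Mode Decomposition (EMD) \cite{Huang98} showed how useful it is to extract these oscillations adaptively, and it prompted a search for methods with error estimates. Two such methods are the synchrosqueezed wavelet transform of Daubechies, Lu and Wu \cite{DLW11} and the data-driven time-frequency analysis of Hou and Shi \cite{HS13}.

Hou and Shi decompose a signal over the dictionary
\begin{equation}\label{dic}
\mathcal D=\{a\cos\theta:\ \theta'\ge0,\ a,\theta'\in V(\theta)\},
\end{equation}
where the functions in $V(\theta)$ have bandwidth at most $\lambda$ in the coordinate $\theta$. Their algorithm filters the signal in the coordinate given by the current phase and reads off a new phase. Their main result, \cite[Theorem 6.1]{HS13}, concerns signals whose modulations are slow by a factor $\e$ and whose frequencies are separated by a ratio $d>1$. It states that one step gives a phase error $O(\e)$, provided that the current frequency varies slowly and is close to the true one on the whole line.

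This leaves three questions. Does the iteration converge, or at least stay accurate? Is a good guess needed everywhere? Hou and Shi observed numerically that a region of accuracy spreads as the iteration proceeds, but they did not prove it. Finally, is a sum of elements of $\mathcal D$ recovered exactly? Hou, Shi and Tavallali \cite{HST14} proved local convergence and exact recovery for one periodic component and a mean. For several nonperiodic components, to our knowledge, even uniqueness of the decomposition has been proved only up to $O(\e)$ \cite{CCW14,LSH15}.

For the original iteration, we answer the first question in the negative. With filters allowed in \cite{HS13}, an arbitrarily small phase error can grow to a fixed size when the signal consists of two pure tones. Some change to the algorithm is therefore necessary. We smooth the whole frequency before using it as a coordinate, we solve for the components together, and we accept the update only on an interval selected by the data. For this iteration and small $\e$, Theorem \ref{main} gives the following.
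\begin{itemize}
\item The guess has to be roughly correct at only one time $t_0$. Accuracy $O(\e)$ reaches the time $t$ after a number of steps controlled by the total variation of the functions $\log\theta_k'$ between $t_0$ and $t$, and it is never lost.
\item The iterates converge to a limit that does not depend on the guess. If the guess is roughly correct everywhere, the distance to the limit after $n$ steps is $O((C\e)^n)$.
\item If all components are tracked, the error of the limit is at most
\begin{equation}\label{intro}
C\Big(\|\mbox{noise}\|_\infty+\sum_k\dist(a_k,V(\theta_k))+\sum_k\dist(\theta_k',V(\theta_k))\Big).
\end{equation}
The estimate is local in time, and a trend can be included.
\end{itemize}
There is no additive term of order $\e$ in (\ref{intro}). The bound is an analogue of instance optimality in compressed sensing \cite{CDD09}. It implies exact recovery and exact uniqueness for well-separated sums of elements of $\mathcal D$, and the optimal error $O(\e^m)$ for modulations of smoothness $m$. We obtain it for every bandwidth $\lambda<(d-1)/(d+1)$, where $1<d\le3$. No method can satisfy it when $\lambda>(d-1)/(d+1)$.

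The proof rests on one cancellation. To first order, a band-limited change of coordinate does not affect the response of a flat filter to a pure tone. Smoothing makes every change of coordinate nearly band-limited, and near any time the signal is nearly a sum of pure tones. As a result the iteration contracts by a factor $O(\e)$.

Section 2 reviews the known estimates, and Section 3 describes the new iteration. The instability of the original one is proved in Section 4. Two variants of the smoothing step are given in Section 5. Section 6 contains the main theorem, its consequences and the lower bounds. Section 7 lists some open problems, and the Appendix contains the technical estimates.

\section{Brief review of the existing error estimates}

\subsection{The iteration of Hou and Shi}

We write $\widehat p(\xi)=\int p(s)e^{-i\xi s}ds$. The spectrum of a function is the support of its distributional Fourier transform. For a Schwartz function $p$ and a continuous function $\omega$ with $\inf\omega>0$, let
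\begin{equation}\label{T}
T_\omega g(t)=\int_\R p\Big(\int_\tau^t\omega\Big)\,g(\tau)\,\omega(\tau)\,d\tau .
\end{equation}
This is convolution with $p$ in a coordinate whose derivative is $\omega$. For a constant $c$, $T_c$ is the Fourier multiplier $\widehat p(\xi/c)$. We denote by $DT_\omega[v]$ the derivative of $T_\omega$ with respect to $\omega$ in the direction $v$. The kernel of $DT_c[u']$ is $-\partial_\tau\{p(c(t-\tau))(u(t)-u(\tau))\}$, so an integration by parts gives
\begin{equation}\label{comm}
DT_c[u']g=c^{-1}\big(u\,T_c(g')-T_c(ug')\big)
\end{equation}
when $u'$, $g$ and $g'$ are bounded and continuous.

Given a real even low-pass filter $\phi$, let $B_\omega$ be the operator (\ref{T}) with $p(s)=2e^{is}\phi(s)$. The symbol of $B_c$ is $2\widehat\phi(\xi/c-1)$. In \cite{HS13}, the functions $2f\cos\theta^n$ and $2f\sin\theta^n$ are filtered in the coordinate $\theta^n$ to give $a$ and $b$, and $\arctan(b/a)$ is subtracted from $\theta^n$. Since $a-ib=e^{-i\theta^n}B_{(\theta^n)'}f$, this update reads
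\begin{equation}\label{plain}
\theta^{n+1}=\theta^n+\arg\big(e^{-i\theta^n}B_{(\theta^n)'}f\big).
\end{equation}
Let $f=\sum_ka_k\cos\theta_k$, where
\begin{equation}\label{sep}
|a_k'|\le\e\theta_k',\qquad|\theta_k''|\le\e(\theta_k')^2,\qquad\theta_{k+1}'\ge d\,\theta_k'.
\end{equation}
Let $\widehat\phi$ equal $1$ on $[-\Delta/2,\Delta/2]$ and be supported in $[-\Delta,\Delta]$, with $\Delta<(d-1)/(d+1/2)$. Theorem 6.1 of \cite{HS13} states that $\theta^{n+1}=\theta_{k_0}+O(\e)$ if
\begin{equation}\label{old}
\big|(\theta^n)'/\theta_{k_0}'-1\big|<\Delta/2,\qquad|(\theta^n)''|\le\e\,((\theta^n)')^2\qquad\mbox{on }\R .
\end{equation}
The implied constant involves upper and lower bounds on the envelopes and a bound on the ratios of the frequencies. The conclusion does not restore (\ref{old}), so the theorem covers one step only.

\subsection{Later results}

\noindent{\bf Periodic data.}
In \cite{HST14}, the signal is a periodic function $a_0+a_1\cos\theta$, the frequency $\theta'$ is a trigonometric polynomial of known degree, and the initial frequency is close to $\theta'$ in the $l^1$ norm of the Fourier coefficients. The increments are projected onto polynomials of that degree. If the signal has enough oscillations, the error is halved at each step, up to a truncation error that vanishes when $a_0$ and $a_1$ are band-limited in $\theta$. This is the closest earlier result to ours.

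\medskip\noindent{\bf Uniqueness.}
Chen, Cheng and Wu \cite{CCW14} and Liu, Shi and Hou \cite{LSH15} proved, in slightly different models, that well-separated decompositions are unique up to $O(\e)$.

\medskip\noindent{\bf Other iterations.}
Updating all components together, by sweeping over their residuals, was proposed and tested in \cite{HS16}. A local method for producing the initial guess was proposed in \cite{LSH17}. Xu, Yang and Daubechies \cite{XYD18} proved convergence of a recursion on residuals which finds wave shapes when the phases are known. Gengel and Pikovsky \cite{GP19} iterate the Hilbert transform in the phase coordinate and analyze the linearization for one weakly modulated component. Colominas and Wu \cite{CW22} show that successive warpings retain the regularity needed to repeat a one-step estimate.

\medskip\noindent{\bf Higher order transforms.}
Error bounds for synchrosqueezed transforms of arbitrary order are given in \cite{LCJY26}. They are expressed through the variation of the amplitudes, the higher derivatives of the phases and the separation of the components, and they do not give exact recovery on $\mathcal D$.

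\section{A stabilized iteration}

\subsection{Dictionary and filters}

Let $V(\theta)$ consist of the functions $G\circ\theta$, where $G$ is real, grows at most linearly and has spectrum in $[-\lambda,\lambda]$. This is the counterpart on the line of the Fourier space used in \cite{HS13}.

We assume $1<d\le3$ throughout. A larger $d$ in (\ref{sep}) can be replaced by $3$, which corresponds to the restriction $\lambda\le1/2$ in \cite{HS13}. Of the $K$ components of the signal, we track those in a nonempty set $\K\subset\{1,\dots,K\}$. Fix parameters with
\begin{equation}\label{par}
0<\lambda<\sigma,\quad0<\rho<\rho_1,\quad\rho_1+\sigma<\Delta_0<\Delta<\frac{d-1}{d+1},\quad\frac{1+\Delta}{1-\Delta}<d_1<d .
\end{equation}
This is possible whenever $\lambda+\rho<(d-1)/(d+1)$. If some component is not tracked, we also require
\begin{equation}\label{par2}
\rho_1+d\sigma<\Delta_0 .
\end{equation}
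We use two filters $\phi$ and $q$ whose Fourier transforms are real, even and smooth. The function $\widehat\phi$ equals $1$ on $[-\Delta_0,\Delta_0]$ and vanishes outside $(-\Delta,\Delta)$. The function $\widehat q$ equals $1$ near $[-\lambda,\lambda]$ and vanishes outside $(-\sigma,\sigma)$. Let $Q_\omega$ be the operator (\ref{T}) with $p=q$. Then $Q_\omega1=1$. Since $\lambda<\Delta_0<1-\Delta$, we have
\begin{equation}\label{repro}
Q_{\theta'}g=g,\qquad B_{\theta'}g=0,\qquad B_{\theta'}(g\cos\theta)=ge^{i\theta}\qquad\mbox{for }g\in V(\theta).
\end{equation}

\subsection{The algorithm}

The input is a time $t_0$ and initial frequencies $\nu_k^0$, $k\in\K$, which may be constants. For $n=0,1,\dots$ we perform the following steps.
\begin{itemize}
\item[] {\bf Step 1:} Smooth each frequency in its own coordinate:
\begin{equation}\label{step1}
\omega_k=Q_{\nu_k^n}\nu_k^n .
\end{equation}
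\item[] {\bf Step 2:} Find the bounded solution of the linear system
\begin{equation}\label{step2}
W_k=B_{\omega_k}\Big(f-\sum_{l\in\K\setminus\{k\}}\re W_l\Big),\qquad k\in\K .
\end{equation}
Put $W_k^{n+1}=W_k$, and put $F_k=\im(W_k'/W_k)$ where $W_k\ne0$.
\item[] {\bf Step 3:} Let $J_{n+1}$ be the largest interval containing $t_0$ on which
\begin{equation}\label{test}
W_k\ne0\quad\mbox{and}\quad|F_k/\nu_k^n-1|\le\rho_1\qquad\mbox{for all }k\in\K .
\end{equation}
Set $\nu_k^{n+1}=F_k$ on $J_{n+1}$, and continue $\nu_k^{n+1}$ by its endpoint values outside.
\end{itemize}
The modulus and the argument of $W_k^n$ are the computed envelope and phase. If one component is tracked, Step 2 is the update (\ref{plain}). In general, (\ref{step2}) can be solved by repeated substitution, in the spirit of \cite{HS16}. The proof of Lemma \ref{lin} shows that two sweeps gain a factor $O(\e)$. Step 3 plays the role of the rule in \cite{HS13} that discards unreliable updates.

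The main change is Step 1. In \cite{HS13,HS16,HST14} it is the increment that is filtered or projected. We filter the frequency itself, so the constraint $\theta'\in V(\theta)$ in (\ref{dic}) acts at every step, also on the errors left by earlier steps.

\section{Instability results for the original iteration}

In this section only, $\widehat\phi$ is any smooth even function that equals $1$ on $[-\Delta/2,\Delta/2]$, satisfies $0<\widehat\phi\le1$ on $(-\Delta,\Delta)$ and vanishes elsewhere, with $\Delta<(d-1)/(d+1/2)$.

\begin{theorem}\label{unstable}
Let $\theta^n$ be generated by (\ref{plain}).
\begin{itemize}
\item[(a)] Suppose $\Delta>(d-1)/(2d)$. There are a signal $f=b\cos\xi t+\cos t$ with $0<\xi\le1/d$ and a number $c_0>0$ with the following property. For every small $\e>0$, some $\theta^0$ with $\|\theta^0-t\|_{C^2}\le\e$ leads to $\|\theta^n-t\|_\infty\ge c_0$ at a step $n=O(\log(1/\e))$.
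\item[(b)] For any $\Delta$ as above and any $\Lambda>0$, there is an $n$ with the following property. For every small $\e>0$, there is a signal $f=\cos\theta$ satisfying (\ref{sep}) such that $\theta^0=t$ satisfies (\ref{old}) and $|\theta^n(0)-\theta(0)|\ge\Lambda\e$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose a rational $\beta\in[(d-1)/d,2/3]$ with $\beta<2\Delta$. Then $\beta>\Delta$. Let $\xi=1-\beta$ and $b>2/\xi$. We work with real $C^1$ functions whose period is a fixed common period of $e^{it}$ and $e^{i\beta t/2}$, and $\|\cdot\|$ is the $C^1$ norm. We have $B_1f=e^{it}$. The errors $u_n=\theta^n-t$, while small, obey $u_{n+1}=H(u_n)$ with $H(u)=\Arg(e^{-it}B_{1+u'}f)$. By Lemma \ref{kernel} of the Appendix and (\ref{comm}), $\|H(u)-Au\|\le C\|u\|^2$ for small $u$, where
\[
Au=u-\phi*(wu),\qquad w=-2f'\sin t=1-\cos2t+b\xi\big(\cos\beta t-\cos(2-\beta)t\big).
\]
The product $w\sin(\beta t/2)$ equals $(1-b\xi/2)\sin(\beta t/2)$ plus terms with frequencies $3\beta/2$, $2\pm\beta/2$ and $2-3\beta/2$. These frequencies exceed $\Delta$. Hence $A$ has the eigenvalue
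\[
1+\widehat\phi(\beta/2)\,(b\xi/2-1)>1 .
\]
The range of $I-A$ lies in the finite-dimensional space of periodic functions with spectrum in $(-\Delta,\Delta)$. On that space, with the $L^2$ inner product, $I-A$ is the product of a positive definite operator and a symmetric one. So the spectrum of $A$ is finite and real. Let $\mu$ be an eigenvalue of largest modulus, and let $u_*$ be an eigenvector with $\|u_*\|=1$. It is a trigonometric polynomial. We have $|\mu|>1$ and $\|A^n\|\le C|\mu|^{3n/2}$.

We finish by the standard passage from linear to nonlinear instability \cite[Section 5.1]{Henry81}. Take $u_0=\delta u_*$ and put $\delta_n=\delta|\mu|^n$. If $\|u_j\|\le2\delta_j$ for $j<n$ and these numbers are small, then
\[
\|u_n-\delta\mu^nu_*\|\le C\sum_{j<n}|\mu|^{3(n-j)/2}\delta_j^2\le C'\delta_n^2 .
\]
Fix a small $c_1$ with $C'c_1\le\|u_*\|_\infty/2$. By induction, the estimate holds as long as $\delta_n\le c_1$. At the last such step, $\|u_n\|_\infty\ge c_1\|u_*\|_\infty/(2|\mu|)$. Taking $\delta=\e/\|u_*\|_{C^2}$ proves (a).

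(b) For an integer $m$ and $0<m\eta<\min(\Delta,1-\Delta)$, consider Fej\'er's classical polynomial
\[
v(t)=\sum_{j=1}^m\frac{\cos(\Delta+j\eta)t-\cos(\Delta-j\eta)t}{j}=-2\sin\Delta t\sum_{j=1}^m\frac{\sin j\eta t}{j}.
\]
The last sum is bounded by $2$. Thus $|v|\le4$, and $|v'|,|v''|\le4$ by Bernstein's inequality. Let $\theta=t+\delta v$ with $\delta=\e/5$. For small $\e$, (\ref{sep}) and (\ref{old}) hold. Let $A$ be as above with $w=1-\cos2t$. Since $f=\cos t-\delta v\sin t+O(\delta^2)$, the same linearization gives, for each fixed $n$,
\[
\theta^{n+1}-t=A(\theta^n-t)+\delta\,\phi*(wv)+O(\delta^2)\quad\mbox{in }C^1 .
\]
It follows that $\theta^n-\theta=-\delta A^nv+O(\delta^2)$. For $0\le\zeta\le1$, the operator $A$ multiplies $\cos\zeta t$ by $1-\widehat\phi(\zeta)$. Hence $A^nv(0)\to\sum_{j\le m}1/j$ as $n\to\infty$. Choose $m$, and then $n$, so that $A^nv(0)>5\Lambda$.
\end{proof}

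In both examples $(\theta^n)'$ and the computed envelope stay near $1$, so the step size control and the amplitude threshold of \cite{HS13} are inactive. The quantity $b\xi$ also governs the behavior of EMD on two tones \cite{RF08}.

\section{Generalizations of the smoothing step}

The analysis uses only three properties of Step 1, which are listed in Lemma \ref{smooth}. Two other choices have these properties and suit other classes of data.

\subsection{Frequencies that are band-limited in time}

In \cite{HST14} the frequency is band-limited in $t$ and not in $\theta$. If the frequencies lie in $[1/M,M]$, such data are handled by the convolution
\begin{equation}\label{varA}
\omega_k=Q_{1/(2M)}\nu_k^n .
\end{equation}

\subsection{Frequencies with unbounded range}

The constants for (\ref{step1}) depend on the range of the frequencies, as they do in \cite{LSH15}. The one-step estimate of \cite{HS13} needs no bound on this range. To cover that situation, we smooth the logarithm:
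\begin{equation}\label{varB}
\log\omega_k=Q_{\nu_k^n}\log\nu_k^n .
\end{equation}
Both variants are treated in Theorem \ref{variants}.

\section{Error analysis for the data with scale separation}

We first specify the signals, the initial guesses and the quantity that controls the final error. Fix $M\ge2$ and an integer $N\ge1$.

\begin{definition}[Well-separated decomposition]\label{ws}
A decomposition
\[
f=a_0+\sum_{k=1}^Ka_k\cos\theta_k+r
\]
of a real function on $\R$, with $a_k\in C^1$, $\theta_k\in C^2$ and $r$ measurable, is well separated with factor $\e$ if (\ref{sep}) holds for the components $k\ge1$ and
\[
M^{-1}\le a_k,\theta_k'\le M\ \ (k\ge1),\qquad|a_0|\le M,\qquad|a_0'|\le\e\theta_1',\qquad|r|\le\e .
\]
\end{definition}

\begin{definition}[Admissible guess]\label{guess}
Functions $\nu_k^0\in C^1(\R)$, $k\in\K$, form an admissible guess if $(2M)^{-1}\le\nu_k^0\le2M$, $|(\nu_k^0)'|\le\e(\nu_k^0)^2$, $\nu_l^0\ge d_1\nu_k^0$ for $l>k$, and
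\begin{equation}\label{seed}
\big|\theta_k'(t)/\nu_k^0(t)-1\big|\le\rho\qquad(k\in\K)
\end{equation}
at the single time $t=t_0$.
\end{definition}

\begin{definition}[Local defect]
Let $\br{x}=1+|x|$ and
\[
[g]_t=\sup_{\tau\in\R}\br{\tau-t}^{-N}|g(\tau)|,\qquad\dist_t(g,V)=\inf_{h\in V}[g-h]_t .
\]
The defect of the decomposition at time $t$ is
\[
\E(t)=[r]_t+\sum_{k=1}^K\Big(\dist_t(a_k,V(\theta_k))+\dist_t(\theta_k',V(\theta_k))+\dist_t(a_0,V(\theta_k))\Big).
\]
\end{definition}

For vectors indexed by $\K$, absolute values and norms are maxima over $k$. From $\br{x+y}\le\br x\br y$ we get
\begin{equation}\label{peetre}
[g]_x\le\br{x-t}^N[g]_t,\qquad\E(x)\le\br{x-t}^N\E(t).
\end{equation}
All constants below depend only on $d$, $M$, $N$ and the parameters and filters of Section 3. Note that $K$ is bounded in terms of $d$ and $M$.

\begin{theorem}\label{main}
There are $\e_0>0$ and $C$ such that the following holds. Let $f$ have a well-separated decomposition with factor $0<\e\le\e_0$, and let $\nu^0$ be an admissible guess. Then the algorithm of Section 3 is well defined for all $n$, and it has these properties.
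\begin{itemize}
\item[(i)] We have $J_1\subset J_2\subset\cdots$, and
\[
|\nu_k^n-\theta_k'|+|W_k^n-a_ke^{i\theta_k}|\le C\e\quad\mbox{on }J_n\qquad(n\ge1,\ k\in\K).
\]
A time $t$ belongs to $J_n$ as soon as
\[
n>1+\frac2\rho\,\Gamma(t),\qquad\Gamma(t)=\Big|\int_{t_0}^t\max_{k\in\K}\frac{|\theta_k''|}{\theta_k'}\,d\tau\Big| .
\]
If (\ref{seed}) holds for all $t$, then $J_1=\R$.
\item[(ii)] The pair $(\nu^n,W^n)$ converges locally uniformly to a pair $(\nu^*,W^*)$ that does not depend on $t_0$ or $\nu^0$. For $n\ge m\ge1$ and $t\in J_m$,
\[
|\nu^n(t)-\nu^*(t)|+|W^n(t)-W^*(t)|\le C(C\e)^{n-m+1}+C\br{\dist(t,\R\setminus J_m)}^{-N}.
\]
The last term is absent if $J_m=\R$.
\item[(iii)] If $\K=\{1,\dots,K\}$, then for all $k$ and all $t\in\R$,
\begin{equation}\label{inst}
|\nu_k^*(t)-\theta_k'(t)|+\big|W_k^*(t)-a_k(t)e^{i\theta_k(t)}\big|\le C\,\E(t).
\end{equation}
\end{itemize}
\end{theorem}

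Since $a_k\ge1/M$, the bounds on $W_k$ give bounds of the same order for the envelope, and for the phase modulo $2\pi$.

The proof needs three lemmas. The first is the cancellation mentioned in the Introduction.

\begin{lemma}\label{cancel}
Let $c>0$, and let $v$ be bounded and continuous with spectrum in $[-\sigma c,\sigma c]$. If $\widehat\phi(\cdot-1)$ is constant near $[\xi/c-\sigma,\xi/c+\sigma]$, then $DB_c[v]g=0$ for $g(t)=e^{i\xi t}$.
\end{lemma}

\begin{proof}
A primitive $u$ of $v$ grows at most linearly and has spectrum in $[-\sigma c,\sigma c]$. So $g'$ and $ug'$ both have spectrum in $[\xi-\sigma c,\xi+\sigma c]$, and $B_c$ multiplies them by the same constant. The two terms in (\ref{comm}) therefore cancel.
\end{proof}

Fix $\rho_2>\rho_1$ such that (\ref{par}), and (\ref{par2}) when it is assumed, remain true with $\rho_2$ in place of $\rho_1$. Let $\A_\kappa$ be the set of vectors $\nu=(\nu_k)_{k\in\K}$ of $\kappa$-Lipschitz functions with $(2M)^{-1}\le\nu_k\le2M$ and $\nu_l\ge d_1\nu_k$ for $l>k$. We say that $\nu$ is \emph{locked at $t$} if
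\[
|\theta_k'(t)-\nu_k(t)|\le\rho_2\,\nu_k(t)\qquad\mbox{for all }k\in\K .
\]
Both conditions on $\nu$ are convex. Let $W[\nu]$ and $F[\nu]$ denote the output of Steps 1 and 2 for the input $\nu$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{key}
There are $\kappa_0>0$ and $C_1$ such that, for $\e\le\kappa\le\kappa_0$ and $\nu\in\A_\kappa$, the vector $W[\nu]$ is uniquely defined and of class $C^2$. If $\nu$ is locked at $t$, then at that point $|W_k[\nu]|\ge1/(2M)$, $|W_k[\nu]|+|W_k[\nu]'|\le C_1$, and
\begin{equation}\label{acc}
|W_k[\nu]-a_ke^{i\theta_k}|+|F_k[\nu]-\theta_k'|+|F_k[\nu]'|\le C_1(\e+\kappa^2).
\end{equation}
If $\tilde\nu\in\A_\kappa$ is also locked at $t$, then
\begin{equation}\label{contr}
|W[\nu](t)-W[\tilde\nu](t)|+|F[\nu](t)-F[\tilde\nu](t)|\le C_1\kappa\,[\nu-\tilde\nu]_t .
\end{equation}
\end{lemma}

Two features of this lemma matter. Locking is required only at the point $t$, which lets accuracy spread. Also, $\kappa$ enters (\ref{acc}) quadratically, which lets us repeat the step without loss.

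\begin{lemma}\label{cons}
Let $\K=\{1,\dots,K\}$, $M^2\e\le\kappa_0$ and $\theta'=(\theta_k')_k$. Then, on $\R$,
\[
|W_k[\theta']-a_ke^{i\theta_k}|+|F_k[\theta']-\theta_k'|\le C\E .
\]
\end{lemma}

\begin{proof}\textbf{of Theorem \ref{main}}:
Put $\kappa=\max(2C_1,4M^2)\,\e$. For small $\e_0$ we have
\begin{equation}\label{choice}
\kappa\le\kappa_0,\qquad C_1(\e+\kappa^2)\le\kappa,\qquad C_1\kappa\le1/2 .
\end{equation}
Both $\nu^0$ and $\theta'=(\theta_k')_{k\in\K}$ belong to $\A_\kappa$. We decrease $\e_0$ a few more times below, always independently of $n$.

\medskip\noindent{\it Proof of (i).}
We show by induction that $\nu^n\in\A_\kappa$ and $|\theta_k'(t_0)/\nu_k^n(t_0)-1|\le\rho$ for $k\in\K$. Suppose this holds for $n$. Let $I$ be the largest interval containing $t_0$ on which $\nu^n$ is locked. It is closed. By (\ref{acc}) and (\ref{choice}), on $I$ we have $W_k\ne0$ and
\begin{equation}\label{onI}
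|W_k-a_ke^{i\theta_k}|+|F_k-\theta_k'|+|F_k'|\le\kappa .
\end{equation}
In particular, $F_k/\nu_k^n$ differs from $\theta_k'/\nu_k^n$ by at most $2M\kappa$ on $I$. We may assume $2M\kappa<\min(\rho_1-\rho,\rho_2-\rho_1)$. Then
\begin{equation}\label{grow}
J_{n+1}\mbox{ contains every interval through $t_0$ on which }\max_{k\in\K}|\theta_k'/\nu_k^n-1|\le\rho .
\end{equation}
At a finite endpoint of $I$, some $k$ has $|\theta_k'/\nu_k^n-1|=\rho_2$, so (\ref{test}) fails there. Hence $J_{n+1}$ is a closed subinterval of $I$ that contains $t_0$, and (\ref{onI}) holds on it.

It follows that $\nu^{n+1}$ is $\kappa$-Lipschitz. Each value of the vector $\nu^{n+1}$ is within $\kappa$ of $\theta'(x)$ for some $x\in J_{n+1}$. Since $d_1<d$, this gives the bounds and the separation required in $\A_\kappa$ when $\e_0$ is small. Also $|\theta_k'/\nu_k^{n+1}-1|\le2M\kappa\le\rho$ on $J_{n+1}$. This completes the induction and proves the error bound. By (\ref{grow}), the intervals are nested, and $J_1=\R$ if (\ref{seed}) holds everywhere.

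Let $b_n$ be the right endpoint of $J_n$, and suppose it is finite. If $t\ge b_n$ and $\Gamma(t)\le\Gamma(b_n)+\rho/2$, then $\nu_k^n(t)=\nu_k^n(b_n)$ and $|\log(\theta_k'(t)/\theta_k'(b_n))|\le\rho/2$. Therefore
\[
|\theta_k'(t)/\nu_k^n(t)-1|\le e^{\rho/2}-1+C\kappa\le\rho .
\]
By (\ref{grow}), either $b_{n+1}=\infty$ or $\Gamma(b_{n+1})\ge\Gamma(b_n)+\rho/2$. Thus $t>b_n$ implies $\Gamma(t)\ge(n-1)\rho/2$. The left endpoint is treated in the same way, and (i) follows.

\medskip\noindent{\it Proof of (ii).}
Let $\mathcal B$ be the set of $\nu\in\A_\kappa$ that are locked at every time. It contains $\theta'$ and is complete in the uniform norm. By (\ref{acc}) and (\ref{choice}), $F$ maps $\mathcal B$ into itself, and by (\ref{contr}) it is a contraction there. Let $\nu^*$ be its fixed point and $W^*=W[\nu^*]$. Neither depends on $t_0$ or $\nu^0$.

Fix $t\in J_m$, and put $D=\dist(t,\R\setminus J_m)$ and $E_n=[\nu^n-\nu^*]_t$. For $n\ge m$ and $x\in J_m$, the vector $\nu^{n-1}$ is locked at $x$, and $\nu^n(x)=F[\nu^{n-1}](x)$. So (\ref{contr}) and (\ref{peetre}) give
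\begin{equation}\label{rec}
|\nu^n(x)-\nu^*(x)|+|W^n(x)-W^*(x)|\le C_1\kappa\br{x-t}^NE_{n-1}.
\end{equation}
Outside $J_m$ we use $|\nu^n-\nu^*|\le2M$. Hence
\[
E_n\le\max\{C_1\kappa E_{n-1},\,2M\br D^{-N}\},\qquad E_{m-1}\le2M .
\]
It follows that $E_{n-1}\le2M\max\{(C_1\kappa)^{n-m},\br D^{-N}\}$. Inserting this in (\ref{rec}) with $x=t$ proves the estimate. The intervals $J_m$ exhaust $\R$ by (i), so the convergence is locally uniform.

\medskip\noindent{\it Proof of (iii).}
Write $\nu^*-\theta'=(F[\nu^*]-F[\theta'])+(F[\theta']-\theta')$, and split $W_k^*-a_ke^{i\theta_k}$ in the same way. By (\ref{contr}), Lemma \ref{cons} and (\ref{peetre}), for all $x$,
\[
|\nu_k^*(x)-\theta_k'(x)|+|W_k^*(x)-a_k(x)e^{i\theta_k(x)}|\le\br{x-t}^N\Big(\tfrac12[\nu^*-\theta']_t+C\E(t)\Big).
\]
Divide by $\br{x-t}^N$ and take the supremum over $x$ and $k$. Since $[\nu^*-\theta']_t$ is finite, we obtain $[\nu^*-\theta']_t\le2C\E(t)$. Setting $x=t$ now gives (\ref{inst}).
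\end{proof}

\begin{remark}\label{scan}\rm
The number $K$ and an admissible guess can be computed from the data. Let $z_k(x)=a_k(t_0)e^{i\theta_k(t_0)+i\theta_k'(t_0)(x-t_0)}$. For $c\in[1/M,M]$, Lemma \ref{kernel} and (\ref{freeze}) give
\[
(B_cf)^{(j)}(t_0)=\sum_{k=1}^K\widehat\phi\big(\theta_k'(t_0)/c-1\big)z_k^{(j)}(t_0)+O(\e),\qquad j=0,1 .
\]
By (\ref{par}), at most one term of the sum is nonzero. So if $|B_cf(t_0)|\ge1/(2M)$, the number $\im((B_cf)'/B_cf)(t_0)$ is within $C\e$ of some $\theta_k'(t_0)$. As $c$ runs through the points $M^{-1}(1+\rho)^j$ of $[1/M,M]$, every $k$ occurs. For small $\e$ these numbers form $K$ separated clusters, and one number from each cluster gives a constant admissible guess.
\end{remark}

\begin{corollary}\label{rates}
In the setting of Theorem \ref{main}(iii), write $a_k$, $\theta_k'$ and $a_0$ as functions $G(s)$ of $s=\theta_k$, for each $k$. Then the left side of (\ref{inst}) is at most
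\begin{itemize}
\item[(a)] $C\sup|r|$, if every $G$ has spectrum in $[-\lambda,\lambda]$;
\item[(b)] $C_m\e^m+C\sup|r|$, if every $G$ is of class $C^m$ with $|G^{(m)}|\le\e^m$;
\item[(c)] $Ce^{-\lambda/\e}+C\sup|r|$, if every $G$ is analytic and bounded by $M$ in $|\im s|<1/\e$.
\end{itemize}
In particular, a well-separated sum of elements of $\mathcal D$ with $\e\le\e_0$ is recovered exactly.
\end{corollary}

\begin{proof}
Part (a) is immediate. For the others we use two classical results \cite[Chapter V]{Achieser56}. The uniform distance from a bounded real function $G$ to the bounded real functions with spectrum in $[-\lambda,\lambda]$ is at most $C_m\lambda^{-m}\|G^{(m)}\|_\infty$. If $G$ is analytic in $|\im s|<h$, this distance is at most an absolute constant times $e^{-\lambda h}\sup_{|\im s|<h}|G|$. Since $[g]_t\le\sup|g|$, these results bound $\E$.
\end{proof}

\begin{corollary}\label{unique}
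For small $\e_0$, suppose $f$ has two well-separated decompositions with factor $\e\le\e_0$, and mark the second by tildes. Then $K=\tilde K$ and, on $\R$,
\[
|\theta_k'-\tilde\theta_k'|+|a_ke^{i\theta_k}-\tilde a_ke^{i\tilde\theta_k}|\le C(\E+\tilde\E),\qquad1\le k\le K .
\]
In particular, $f$ has at most one representation as a well-separated sum of elements of $\mathcal D$ with factor $\e\le\e_0$, up to multiples of $2\pi$ in the phases.
\end{corollary}

\begin{proof}
The numbers computed in Remark \ref{scan} depend only on $f$. Hence $K=\tilde K$, and the same guess is admissible for both decompositions. The iterates depend only on $f$, $t_0$ and this guess. Apply (\ref{inst}) to each decomposition.
\end{proof}

The variants of Section 5 satisfy the same estimates. The proof is given in the Appendix.

\begin{theorem}\label{variants}
(a) If Step 1 is replaced by (\ref{varA}), Theorem \ref{main} holds with the distance of $\theta_k'$ in $\E$ measured to the space $V(t/(2M))$.

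(b) Let Step 1 be replaced by (\ref{varB}). In Definition \ref{ws}, replace the bounds $M^{-1}\le\theta_k'\le M$ by $\inf\theta_1'>0$ and $\theta_K'\le M\theta_1'$. In Definition \ref{guess}, replace the bounds $(2M)^{-1}\le\nu_k^0\le2M$ by the requirement that (\ref{seed}) hold for all $t$. Then $J_n=\R$ for all $n$, and Theorem \ref{main} holds with three changes: frequency errors are divided by $\theta_1'(t)$, the weight in $[\,\cdot\,]_t$ is $\br{\theta_1(\tau)-\theta_1(t)}^{-N}$, and $\log\theta_k'$ replaces $\theta_k'$ in $\E$.
\end{theorem}

\begin{remark}\rm
After time is rescaled, part (a) gives exact recovery for the signals of \cite[Theorem 2.1]{HST14} with sufficiently many oscillations, now from a guess at one time. Part (b) with $\K=\{k_0\}$ is the setting of \cite[Theorem 6.1]{HS13}. Indeed, (\ref{old}) implies (\ref{seed}) with $\rho=(d-1)/(d+2)$, and this value is allowed when $\sigma$ is small. Every guess admitted there thus leads to iterates that all have error $O(\e)$ and converge at the rate $(C\e)^n$.
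\end{remark}

We end with two examples which show that the estimates are sharp. Each exhibits two decompositions of one signal, so it applies to every method.

\medskip\noindent{\bf Example 1: the order $\e^m$.}
Define $a$ and $\theta$ by $ae^{i\theta}=\cos t+i(1+\eta)\sin t$. Then $a\cos\theta=\cos t$, and
\[
a^{-2}=\cos^2\theta+(1+\eta)^{-2}\sin^2\theta,\qquad\theta'=(1+\eta)a^{-2}.
\]
Every derivative of $a$ and $\theta'$ with respect to $\theta$ is $O(\eta)$. Take $\eta=c_m\e^m$ with $c_m$ small. Then both $a\cos\theta$ and $1\cdot\cos t$ satisfy the hypotheses of Corollary \ref{rates}(b) with $r=0$. Their frequencies at $t=0$ differ by $c_m\e^m$. This kind of ambiguity is well known; see \cite{CCW14}.

\medskip\noindent{\bf Example 2: the bandwidth.}
Let $\lambda>(d-1)/(d+1)$ and $M>d$. Choose $d'\in(d,M)$ with $\gamma=(d'-1)/(d'+1)\le\lambda$. Since $1+\gamma=d'(1-\gamma)$, the signal $f=\cos t+\cos d't+\eta\cos(1+\gamma)t$ has two decompositions, in which $(a_1e^{i\theta_1},a_2e^{i\theta_2})$ equals
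\[
\big(e^{it}(1+\eta e^{i\gamma t}),\ e^{id't}\big)\qquad\mbox{or}\qquad\big(e^{it},\ e^{id't}(1+\eta e^{-i\gamma d't})\big).
\]
For small $\eta$ both are well separated with factor $O(\eta)$. In the first, $a_1=1+\eta\cos\gamma\theta_1+O(\eta^2)$ and $\theta_1'=1+\eta\gamma\cos\gamma\theta_1+O(\eta^2)$. In the second, $a_2=1+\eta\cos\gamma\theta_2+O(\eta^2)$ and $\theta_2'=d'(1-\eta\gamma\cos\gamma\theta_2)+O(\eta^2)$. So both defects are $O(\eta^2)$, while the two values of $a_1(0)$ differ by $\eta$. Hence no method satisfies (\ref{inst}) for this $\lambda$.

\section{Conclusion}

We have shown that the one-step estimate of Hou and Shi does not survive repetition of their update, and that it becomes a convergence theorem once the frequency itself is smoothed. The stabilized iteration needs a guess at one time only. Its final error is governed by the distance of the components from the dictionary, so well-separated sums of dictionary elements are recovered exactly.

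Several questions remain. We have not tried to optimize $\e_0$, and we have assumed continuous data with bounded noise. Sampling, white noise and the ends of a finite record need a separate study. For frequencies with unbounded range, our proof requires a guess that is roughly correct everywhere, and it would be interesting to know whether one time suffices there as well.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{lemma}{0}

For a fixed center $t$, put
\[
\|g\|_{j,n}=\max_{0\le i\le j}\ \sup_x\ \br{x-t}^{-n}|g^{(i)}(x)|,\qquad\mbox{so that}\quad[g]_t=\|g\|_{0,N}.
\]
No constant depends on $t$. We assume $\e\le\kappa\le\kappa_0$, with $\kappa_0$ small.

\begin{lemma}\label{kernel}
Let $j\in\{1,2\}$ and $\omega\in C^{j-1}$, with $(4M)^{-1}\le\omega\le4M$, and with $|\omega'|\le1$ if $j=2$. For $m=0,1,2$ and integers $n_i\ge0$,
\[
\big\|D^mT_\omega[v_1,\dots,v_m]g\big\|_{j,\,n_0+\dots+n_m}\le C\|g\|_{0,n_0}\prod_{i=1}^m\|v_i\|_{j-1,n_i},
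\]
where $C$ depends only on $p$, $M$ and the $n_i$.
\end{lemma}

\begin{proof}
Differentiate the kernel $p(\int_\tau^x\omega)\,\omega(\tau)$ in the directions $v_1,\dots,v_m$, and then at most $j$ times in $x$. The result is a finite sum of products. Each product contains a derivative of $p$ at $\int_\tau^x\omega$, which is $O(\br{x-\tau}^{-A})$ for every $A$. It contains some bounded factors $\omega(\tau)$, $\omega(x)$, $\omega'(x)$. For each $i$ it contains exactly one of $\int_\tau^xv_i$, $v_i(\tau)$, $v_i(x)$, $v_i'(x)$. The factors $\omega'$ and $v_i'$ occur only if $j=2$.

For $y$ between $\tau$ and $x$ we have $\br{y-t}\le\br{x-t}\br{x-\tau}$. So the factor with $v_i$ is at most $\|v_i\|_{j-1,n_i}\br{x-t}^{n_i}\br{x-\tau}^{n_i+1}$, and $|g(\tau)|\le\|g\|_{0,n_0}\br{x-t}^{n_0}\br{x-\tau}^{n_0}$. Take $A$ large and integrate in $\tau$. The same bounds justify differentiation under the integral.
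\end{proof}

The conditions on $\omega$ are convex. Integrating along a segment, we obtain for two such functions
\begin{align}
\|(T_\omega-T_{\tilde\omega})g\|_{j,n_0+n_1}&\le C\|\omega-\tilde\omega\|_{j-1,n_1}\|g\|_{0,n_0},\label{d1}\\
\|(DT_\omega-DT_{\tilde\omega})[v]g\|_{j,n_0+n_1+n_2}&\le C\|\omega-\tilde\omega\|_{j-1,n_1}\|v\|_{j-1,n_2}\|g\|_{0,n_0}.\label{d2}
\end{align}
With all $n_i=0$, (\ref{d2}) shows that $T_\omega$, as an operator from the norm $\|\cdot\|_{0,0}$ to the norm $\|\cdot\|_{j,0}$, is differentiable in $\omega$ with a quadratic remainder.

\begin{lemma}\label{smooth}
Let $\nu\in\A_\kappa$, let $\omega$ be the output of Step 1, and put $c=\nu(t)$.
\begin{itemize}
\item[(S1)] We have $|\omega-\nu|+|\omega'|\le C\kappa$ on $\R$. Hence $\|\omega-c\|_{1,1}\le C\kappa$, and Lemma \ref{kernel} applies to each $\omega_k$ with $j=2$.
\item[(S2)] If $\nu$ moves along a segment in $\A_\kappa$ with velocity $h$, then $\omega$ is differentiable in the norm $\|\cdot\|_{1,0}$. Let $\dot\omega$ be its derivative. There are bounded functions $v_k$ with spectrum in $[-\sigma c_k,\sigma c_k]$ such that
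\[
\|v\|_{1,N}\le C[h]_t,\qquad\|\dot\omega-v\|_{1,N+1}\le C\kappa[h]_t .
\]
\item[(S3)] If $\nu=\theta'$, then $[\omega-\theta']_t\le C\E(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
We omit the index $k$. We have $\|\nu-c\|_{0,1}\le\kappa$ and $\omega-c=Q_\nu(\nu-c)$. Lemma \ref{kernel} gives $\|\omega-c\|_{1,1}\le C\kappa$. Evaluating at the center, which is arbitrary, proves (S1).

Since $Q_\nu1=1$ for all $\nu$, we have $DQ_\nu[h]1=0$. Therefore
\[
\dot\omega=Q_ch+(Q_\nu-Q_c)h+DQ_\nu[h](\nu-c).
\]
Take $v=Q_ch$. Lemma \ref{kernel} and (\ref{d1}) give (S2).

Finally, (\ref{repro}) gives $\omega-\theta'=(Q_{\theta'}-I)(\theta'-g)$ for every $g\in V(\theta)$. Lemma \ref{kernel} then gives (S3).
\end{proof}

Write $B_k=B_{\omega_k}$. The system (\ref{step2}) is $(\LL W)_k=B_kf$, where $\LL$ is the real-linear operator
\[
\LL=I+L,\qquad(LX)_k=B_k\sum_{l\in\K\setminus\{k\}}\re X_l .
\]

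\begin{lemma}\label{lin}
Let $\nu\in\A_\kappa$, $0\le j\le2$ and $0\le n\le N+2$. Then $\LL$ is invertible on the space with norm $\|\cdot\|_{j,n}$, and $\|X\|_{j,n}\le C\|\LL X\|_{j,n}$ on that space.
\end{lemma}

\begin{proof}
For real $g$, let $R_\omega g=\re B_\omega g$. The entries of $L^2X$ are finite sums of terms $B_kR_{\omega_l}g$, where $l\ne k$ and $g$ is the real part of an entry of $X$. Fix $x$ and let $c=\nu(x)$. The symbols of $B_{c_k}$ and $R_{c_l}$ are supported in $c_k[1-\Delta,1+\Delta]$ and $\pm c_l[1-\Delta,1+\Delta]$. These sets are disjoint, because $d_1>(1+\Delta)/(1-\Delta)$. So $B_{c_k}R_{c_l}=0$, and
\[
B_kR_{\omega_l}=(B_k-B_{c_k})R_{\omega_l}+B_{c_k}(R_{\omega_l}-R_{c_l}).
\]
Apply (S1), Lemma \ref{kernel} and (\ref{d1}) with center $x$, and evaluate at $x$. This gives
\[
|B_kR_{\omega_l}g(x)|\le C\kappa\sup_\tau\br{\tau-x}^{-n}|g(\tau)|\le C\kappa\br{x-t}^n\|g\|_{0,n}.
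\]
Thus $L^2$ has norm at most $C\kappa\le1/2$ for $\|\cdot\|_{0,n}$, and $\LL^{-1}=(I-L)(I-L^2)^{-1}$ is bounded. For $j=1,2$, use $X=\LL X-LX$ and $\|LX\|_{j,n}\le C\|X\|_{0,n}$.
\end{proof}

\begin{proof}\textbf{of Lemma \ref{key}}:
By Lemma \ref{lin} with $n=0$, the bounded solution $W=W[\nu]$ exists, is unique and satisfies $\|W\|_{2,0}\le C$. Let $\nu$ be locked at $t$, and put $c=\nu(t)$.

\medskip\noindent{\it Comparison with pure tones.}
For $1\le k\le K$ let
\[
z_k(x)=a_k(t)e^{i\theta_k(t)+i\theta_k'(t)(x-t)},\qquad f^0=a_0(t)+\sum_{k=1}^K\re z_k .
\]
Taylor's formula and Definition \ref{ws} give
\begin{equation}\label{freeze}
\|f-f^0\|_{0,2}\le C\e .
\end{equation}
For $k\in\K$ put
\[
g_k=f-\sum_{l\in\K\setminus\{k\}}\re W_l,\qquad g_k^0=f^0-\sum_{l\in\K\setminus\{k\}}\re z_l .
\]
Both are bounded by $C$. The function $g_k^0$ is a finite combination of exponentials $e^{i\xi x}$, and each frequency $\xi$ is of one of four types.
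\begin{itemize}
\item If $\xi=\theta_k'(t)$, then $|\xi/c_k-1|+\sigma\le\rho_2+\sigma<\Delta_0$.
\item If $\xi\le0$, then $\xi/c_k+\sigma<1/2<1-\Delta$.
\item If $\xi=\theta_l'(t)$ with $l>k$, $l\notin\K$, then $\xi/c_k-\sigma\ge d(1-\rho_2-\sigma)>d(1-\Delta)>1+\Delta$.
\item If $\xi=\theta_l'(t)$ with $l<k$, $l\notin\K$, then $\xi/c_k+\sigma\le(1+\rho_2+d\sigma)/d<(1+\Delta)/d<1-\Delta$.
\end{itemize}
So $\widehat\phi(\cdot-1)$ equals $1$ near $[\xi/c_k-\sigma,\xi/c_k+\sigma]$ in the first case, and it equals $0$ near this interval in the others. Together with Lemma \ref{cancel}, this gives
\begin{equation}\label{exact}
B_{c_k}g_k^0=z_k,\qquad DB_{c_k}[v_k]g_k^0=0
\end{equation}
for every $v_k$ as in (S2). Let $z=(z_k)_{k\in\K}$. By the first identity,
\[
(\LL(W-z))_k=B_k(f-f^0)+(B_k-B_{c_k})g_k^0 .
\]
Using (\ref{freeze}), (S1), (\ref{d1}) and Lemmas \ref{kernel} and \ref{lin}, we get
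\begin{equation}\label{rough}
\|W-z\|_{2,2}\le C\kappa,\qquad\mbox{and hence}\qquad\|g_k-g_k^0\|_{0,2}\le C\kappa .
\end{equation}
In particular, $|W_k(t)|\ge1/(2M)$ for small $\kappa_0$.

\medskip\noindent{\it Contraction.}
Let $h=\tilde\nu-\nu$. Every point of the segment from $\nu$ to $\tilde\nu$ lies in $\A_\kappa$ and is locked at $t$. So the preceding estimates hold along the segment, with $c$, $\omega$, $W$ and $g_k$ evaluated at the moving point. By (S2), (\ref{d2}) and Lemma \ref{lin}, $W$ is differentiable along the segment in the norm $\|\cdot\|_{2,0}$. Differentiating (\ref{step2}) gives $(\LL\dot W)_k=DB_{\omega_k}[\dot\omega_k]g_k$. By the second identity in (\ref{exact}),
\[
(\LL\dot W)_k=DB_{\omega_k}[\dot\omega_k-v_k]g_k+DB_{\omega_k}[v_k](g_k-g_k^0)+(DB_{\omega_k}-DB_{c_k})[v_k]g_k^0 .
\]
Each term is at most $C\kappa[h]_t$ in the norm $\|\cdot\|_{2,N+2}$. For the first, use Lemma \ref{kernel} and (S2). For the second, use also (\ref{rough}). For the third, use (\ref{d2}), (S1) and (S2). Lemma \ref{lin} now gives $\|\dot W\|_{2,N+2}\le C\kappa[h]_t$. We integrate along the segment and evaluate at $t$:
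\begin{equation}\label{jets}
\max_{0\le j\le2}\big|(W[\nu]-W[\tilde\nu])^{(j)}(t)\big|\le C\kappa[\nu-\tilde\nu]_t .
\end{equation}
The expression $\im(W_k'/W_k)$ is a Lipschitz function of $(W_k,W_k')$ on bounded sets with $|W_k|\ge1/(2M)$. This proves (\ref{contr}).

\medskip\noindent{\it Accuracy.}
The constant vector $c=\nu(t)$ lies in $\A_\e$ and is locked at $t$. So (\ref{rough}), with $\e$ in place of $\kappa$, gives $\|W[c]-z\|_{2,2}\le C\e$. Apply (\ref{jets}) with $\tilde\nu=c$, and note that $[\nu-c]_t\le\kappa$. We obtain
\[
\max_{0\le j\le2}\big|(W[\nu]-z)^{(j)}(t)\big|\le C(\e+\kappa^2).
\]
The expressions $F_k=\im(W_k'/W_k)$ and $F_k'=\im\big(W_k''/W_k-(W_k'/W_k)^2\big)$ take the values $\theta_k'(t)$ and $0$ when $W_k$ is replaced by $z_k$. Both are Lipschitz in $(W_k,W_k',W_k'')$ on bounded sets with $|W_k|\ge1/(2M)$. This proves (\ref{acc}).
\end{proof}

\begin{proof}\textbf{of Lemma \ref{cons}}:
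The vector $\theta'$ lies in $\A_{M^2\e}$ and is locked everywhere. Fix $t$ and a number $E>\E(t)$. Choose $\alpha_k,\beta_k\in V(\theta_k)$ with $[a_k-\alpha_k]_t\le E$ and $[a_0-\beta_k]_t\le E$. Put $W=W[\theta']$ and $Y_k=\alpha_ke^{i\theta_k}$. By (\ref{repro}), $Y_k=B_{\theta_k'}(\beta_k+\alpha_k\cos\theta_k)$. Hence $\|Y\|_{1,N}$ is finite, and
\begin{align*}
(\LL(W-Y))_k={}&B_k\Big(r+\sum_{l\in\K\setminus\{k\}}(a_l-\alpha_l)\cos\theta_l\Big)+(B_k-B_{\theta_k'})(a_0+a_k\cos\theta_k)\\
&+B_{\theta_k'}\big(a_0-\beta_k+(a_k-\alpha_k)\cos\theta_k\big).
\end{align*}
By Lemma \ref{kernel}, (\ref{d1}) with $j=1$, and (S3), each term is at most $CE$ in the norm $\|\cdot\|_{1,N}$. Lemma \ref{lin} gives $\|W-Y\|_{1,N}\le CE$. In particular, $|W_k-a_ke^{i\theta_k}|\le CE$ at $t$.

Let $U=e^{-i\theta_k}W_k$. Since $e^{-i\theta_k}Y_k$ is real, $|\im U|+|\im U'|\le CE$ at $t$. By Lemma \ref{key}, $|U|\ge1/(2M)$ and $|U|+|U'|\le C$. Therefore, at $t$,
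\[
|F_k-\theta_k'|=\frac{|\im(U'\overline U)|}{|U|^2}\le\frac{|U|\,|\im U'|+|U'|\,|\im U|}{|U|^2}\le CE .
\]
Let $E$ decrease to $\E(t)$.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{variants}}:
Step 1 has entered the proofs only through (S1)--(S3), so it is enough to verify these.

(a) Let $c_*=1/(2M)$. Then $\omega-c=Q_{c_*}(\nu-c)$, which gives (S1). For (S2), take $v=\dot\omega=Q_{c_*}h$. Its spectrum is as required, because $c_*\le c$. Since $Q_{c_*}$ fixes $V(c_*t)$, (S3) holds with the modified defect.

(b) We use $x=\theta_1(t)$ as the time variable, so that all frequencies are divided by $\theta_1'$. The operators (\ref{T}), the system (\ref{step2}), the definition of $F_k$ and the test (\ref{test}) keep their form. The new true frequencies lie in $[1,M]$, and by (\ref{seed}) the new initial frequencies lie in $[2/3,2M]$. If $|\nu'|\le\e\nu^2$ and $\mu=\nu/\theta_1'\ge2/3$, then $|d\mu/dx|\le\e(\mu^2+\mu)\le3\e\mu^2$. The conditions on the envelopes and the trend are invariant. So Definitions \ref{ws} and \ref{guess} hold in the new variable with $3\e$ in place of $\e$. Since (\ref{seed}) holds everywhere, (\ref{grow}) will give $J_n=\R$ for all $n$, and the continuation in Step 3 is never used.

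From now on $\nu$, $\omega$, the center $t$ and the norms refer to the new variable, and we omit the index $k$. Let $\ell$ be $\log\theta_1'$ as a function of $x$, so that $|\ell'|\le\e$. Step 1 becomes $\log\omega=Q_\nu(\log\nu+\ell)-\ell$. Put $G=\log(\nu/c)+\ell-\ell(t)$. Then $\|G\|_{0,1}\le C\kappa$ and
\[
\log(\omega/c)=Q_\nu G-(\ell-\ell(t)).
\]
Lemma \ref{kernel}, evaluated at the arbitrary center, gives $|\log(\omega/\nu)|+|(\log\omega)'|\le C\kappa$. This proves (S1).

In the same way, Lemma \ref{kernel} bounds the first two derivatives of $\log\omega$ and $(\log\omega)'$ along a segment, uniformly in the center. So $\omega$ is differentiable in the norm $\|\cdot\|_{1,0}$, and $\dot\omega=\omega\,(Q_\nu(h/\nu)+DQ_\nu[h]G)$. With $v=Q_ch$,
\[
\dot\omega-v=(\omega-c)Q_\nu(h/\nu)+Q_\nu\big((c/\nu-1)h\big)+(Q_\nu-Q_c)h+\omega\,DQ_\nu[h]G .
\]
By Lemma \ref{kernel}, (\ref{d1}) and (S1), each term is at most $C\kappa[h]_t$ in the norm $\|\cdot\|_{1,N+1}$. This proves (S2).

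If $\nu$ is the true frequency in the new variable, then $\log\nu+\ell=\log\theta_k'$, where $\theta_k'$ is the original frequency. By (\ref{repro}), $\log(\omega/\nu)=(Q_\nu-I)(\log\theta_k'-g)$ for every $g\in V(\theta_k)$. Since $\omega$ and $\nu$ are bounded above and below, (S3) follows with the modified defect. Returning to the original time variable completes the proof.
\end{proof}

\end{document}
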